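# BANDWIDTH TIMESCALES AND OPTIMAL RATES FOR KERNEL Q-LEARNING

Claude

*Autonomous unpublished manuscript*

We study Baker's kernel Q-learning recursion on compact state and action spaces, in the form analyzed by Borkar [5]. When the bandwidth shrinks on a slower timescale than the iterates move, as prescribed there, we show that the iterates can be almost surely unbounded. When it shrinks on a faster timescale, they converge uniformly to the optimal Q-function, for every weakly continuous model under an exploring control. When the two timescales are comparable and the transition law is continuous in total variation, a positive Matérn kernel gives the almost sure rate $(\log n/n)^{s/(2s+d)}$ for every Hölder smoothness $s>0$. This rate is minimax optimal.

## 1. INTRODUCTION

Q-learning [20] solves a discounted control problem from observed transitions by correcting one entry of a table at each step. On a continuum, a correction computed at one point has to be shared with its neighbors. Baker [2] proposed to spread it with a kernel whose bandwidth shrinks to zero. Borkar [5] studied the resulting nonlinear recursion by the ODE method. He concluded that it converges uniformly to the optimal Q-function $Q^*$, almost surely, if the control explores fairly and the bandwidth moves on a slower timescale than the iterates. No rate is given. Barty et al. [3] studied a related kernel update for discrete actions.

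Later work has mostly used other algorithms. At a fixed resolution, interpolation, quantization and kernel averaging converge to an approximation of $Q^*$; see Szepesvári and Smart [15], Carden [6], Kara, Saldi, and Yüksel [10], and Wang [18,19]. For finitely many actions and Lipschitz models, Zhao and Lai [21], improving on Shah and Xie [12], obtain sup-norm error $O(n^{-1/(d+2)}\log n)$ in probability with online nearest neighbor methods. Higher smoothness has been treated by batch methods. Chen and Qi [7] obtain the optimal sup-norm rate for evaluating a fixed policy when $s>d/2$. Haußmann, Çelikok, and Kandemir [9] bound the policy loss of fitted Q-iteration over Bellman complete classes.

We return to the original recursion. For stepsizes $a_n$ and bandwidths $e_n$, define the *speed* of the bandwidth by
$$\lambda_n=a_n^{-1}\log(e_n/e_{n+1}).$$
The schedules of [5] have $\lambda_n\to0$. We prove three results.

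* **Large speed (Theorem 5.1).** If $\liminf\lambda_n$ exceeds an explicit constant, and in particular if $\lambda_n\to\infty$, then $Q^n\to Q^*$ uniformly, a.s. The transition law need only be weakly continuous. The kernel need not be symmetric or positive definite, and the control may be adaptive.
* **Small positive speed (Theorem 5.2).** Suppose the transition law is continuous in total variation, the sampling densities are equicontinuous, and $Q^*\in C^s$. With a Matérn kernel, the last iterate has sup-norm error $O((\log n/n)^{s/(2s+d)})$ a.s. This holds for every $s>0$ and every discount factor, up to the boundary, without Bellman completeness. The rate is optimal, including the logarithm.
* **Vanishing speed (Theorem 6.1).** For the Gaussian kernel and each schedule of the kind allowed in [5], there is a continuous cost for which the iterates are a.s. unbounded, even with independent uniform samples. So the timescale condition of [5] has to be changed.

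To our knowledge, Theorem 5.2 is the first published result that gives the optimal rate at all orders of smoothness for an online Q-learning recursion.

Several of the tools are borrowed. The last step of Theorem 5.1 follows Tsitsiklis [16]. Reproducing kernel norms are familiar Lyapunov functions for kernel temporal difference methods [4], and Allerbo [1] shrinks the bandwidth during kernel regression. Lemma 4.1 uses inward translations in the manner of Savaré [11]. The counterexample uses Fejér's polynomials from the theory of divergent Fourier series [22].

Section 2 defines the recursion, and Section 3 treats exploration and noise. Section 4 proves a decay estimate for a linear ODE with moving bandwidth. Section 5 contains the convergence theorems, Section 6 the counterexample, and Section 7 some open questions.

## 2. THE LEARNING ALGORITHM

Let the state space $S$ and action space $U$ be compact Euclidean domains with smooth boundaries, and put $D=S\times U\subset R^d$. We also allow finite $U$. In that case $d=\dim S$, and $D$ is identified with a union of disjoint translates of $S$. The sup norm on $D$ is $\|\cdot\|$. The letter $C$ denotes constants that may change from line to line.

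Let $W_n=(X_n,Z_n)$ be the state–action process and $\mathcal F_n=\sigma(W_0,\dots,W_n)$. Given $\mathcal F_n$, the law of $X_{n+1}$ is $p(W_n,dy)$, where $p$ is weakly continuous. For a cost $k\in C(D)$ and a discount factor $\beta\in(0,1)$, the operator
$$Tf(w)=k(w)+\beta\int\min_u f(y,u)\,p(w,dy)$$
is a $\beta$-contraction of $C(D)$ with fixed point $Q^*$. Starting from a deterministic $Q^0\in C(D)$, the recursion of [5] is
$$Q^{n+1}=Q^n+a_n\,g_{e_n}(\cdot,W_n)\,\delta_n,\qquad \delta_n=k(W_n)+\beta\min_uQ^n(X_{n+1},u)-Q^n(W_n).\tag{1}$$

Put $\Gamma_\epsilon(w)=\epsilon^{-d}(1+|w|/\epsilon)^{-d-1}$. In Sections 3–5 we assume the following.

**(A1)** For $0<\epsilon\le1$, the kernel $g_\epsilon\ge0$ is measurable and $\int_Dg_\epsilon(w,w')\,dw'=1$. For some $L$,
$$(1+|w-w'|/\epsilon)\,g_\epsilon(w,w')\le L\,\Gamma_\epsilon(w-w'),$$
$$|g_\epsilon(w_1,w')-g_\epsilon(w_2,w')|\le L\epsilon^{-1}|w_1-w_2|\,\big(\Gamma_\epsilon(w_1-w')+\Gamma_\epsilon(w_2-w')\big).$$

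**(A2)** The sequences $a_n>0$ and $e_n\in(0,1]$ are nonincreasing, $e_n\to0$, $\sum a_n=\infty$, and $\sup na_n<\infty$.

Gaussian kernels and the usual smooth bumps, normalized on $D$, satisfy (A1). We write
$$t_n=\sum_{i<n}a_i,\qquad K_\epsilon f=\int_Dg_\epsilon(\cdot,w')f(w')\,dw'.$$
Let $\Delta_n=Q^n-Q^*$ and $F_n=TQ^n-TQ^*$. Then
$$\delta_n=F_n(W_n)-\Delta_n(W_n)+\xi_{n+1},\qquad E[\xi_{n+1}|\mathcal F_n]=0,\tag{2}$$
with $\|F_n\|\le\beta\|\Delta_n\|$ and $|\delta_n|+|\xi_{n+1}|\le C(1+\|\Delta_n\|)$.

The difficulty in (1) is that the update at $w$ subtracts $Q^n(W_n)$ rather than $Q^n(w)$. It is therefore not an average, and oscillations at the scale of the bandwidth can grow. A quickly shrinking bandwidth keeps such oscillations small, because most of $Q^n$ was built from wider kernels. The same feature of (1) makes $Q^*$ an exact equilibrium of the mean dynamics at every bandwidth. This is why a positive kernel can exploit smoothness of any order.

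## 3. THE CONTROL PROCESS

Fairness is defined in [5] through weak limits of occupation measures. Such a condition cannot suffice. If $g_\epsilon$ is supported in $|w-w'|<\epsilon$ and $Z_n$ is uniform outside the ball of radius $e_n$ about $u_0$, the weak limits are those of the uniform control, but $Q^n(\cdot,u_0)$ never changes. We use a condition that acts at the scale of the bandwidth.

**(A3)** There are constants $0<c_0\le C_0$, nondecreasing integers $\ell_n\ge1$, and numbers $\rho_n$ with
$$\rho_n/e_n^d\to0,\qquad \ell_n\log n/(ne_n^d)\to0,$$
such that the following holds for large $n$. The conditional law of $W_n$ given $\mathcal F_{n-\ell_n}$ is within $\rho_n$ in total variation of an $\mathcal F_{n-\ell_n}$-measurable density $\varphi_n$ with $c_0\le\varphi_n\le C_0$.

If the transition densities and the conditional action densities are bounded above and away from zero, one can take $\ell_n=1$ and $\rho_n=0$, however the actions depend on the past. If $\{W_n\}$ is a uniformly ergodic Markov chain with invariant density in $[c_0,C_0]$, one can take $\ell_n=O(\log n)$ and $\rho_n=n^{-2}$.

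By (A2) and (A3), $a_ne_n^{-d}\to0$. Since
$$1+\|Q^{n+1}\|\le(1+Ca_ne_n^{-d})(1+\|Q^n\|),$$
we have the deterministic bound $\|Q^n\|\le2^{o(n)}$. Put $\sigma_n^2=\sup_{i\ge n}\log i/(ie_i^d)$, so that $\sigma_n\to0$. A *$\tau$-window* is an interval of indices $I=[n,n')$ with $t_{n'}-t_n\le\tau$.

LEMMA 3.1: *Let $\psi_i(w,w')$ be deterministic and measurable, bounded in absolute value by $C\Gamma_{e_i}(w-w')$, and $Ce_i^{-d-1}$-Lipschitz in $w$. Let $h_i\in C(D)$ be $\mathcal F_{i-\ell_i}$-measurable, with $\|h_i\|\le2^i$ beyond a deterministic index. For large $n_0$, with probability at least $1-C/n_0$, every $\tau$-window $I=[n,n')$ with $n\ge n_0$ satisfies*
$$\Big\|\sum_{i\in I}a_i\Big(\psi_i(\cdot,W_i)h_i(W_i)-\int_D\psi_i(\cdot,w')h_i(w')\varphi_i(w')\,dw'\Big)\Big\|\le o(1)\big(2^{-n}+\max_I\|h_i\|\big),\tag{3}$$
$$\Big\|\sum_{i\in I}a_i\psi_i(\cdot,W_i)\xi_{i+1}\Big\|\le C_\tau\sigma_n\big(1+\max_I\|\Delta_i\|\big).\tag{4}$$
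*The factor $o(1)$ is deterministic and tends to zero as $n\to\infty$ for fixed $\tau$.*

PROOF: We use Freedman's inequality [8]. For martingale differences bounded by $b$, the probability that their sum exceeds $x$ in absolute value while their conditional variances sum to at most $V$ is at most $2\exp(-x^2/(2V+2bx))$.

First consider a subinterval of a dyadic block $[N,2N)$. Put
$$a=a_N,\qquad \epsilon=e_{2N},\qquad \ell=\ell_{2N},\qquad \gamma=\ell\log N/(N\epsilon^d).$$
Then $\gamma\to0$. Fix $w$ and a level $H=2^j$ with $|j|\le2N$, and replace $h_i$ by $h_i1\{\|h_i\|\le H\}$.

Center $a_i\psi_i(w,W_i)h_i(W_i)$ at its conditional mean given $\mathcal F_{i-\ell_i}$. Along each residue class modulo $\ell$, the centered terms are martingale differences. They are bounded by $CaH\epsilon^{-d}$, and by (A3) their conditional variances are at most $Ca^2H^2\epsilon^{-d}$. Apply Freedman's inequality to each class and add. For any fixed $q$, the total is at most $C_qNaH\sqrt\gamma$, except with probability $N^{-q}$. Replacing the conditional means by the integrals in (3) costs at most $CNaH\sup_{i\ge N}\rho_ie_i^{-d}$.

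Take a union bound over subintervals, levels, and an $N^{-3}$-net of $D$. There are polynomially many cases. Since $\epsilon^{-d-1}\le N^2$ for large $N$, passing from the net to $D$ costs $CaH$. Choose the smallest level that dominates the $\|h_i\|$ in the subinterval. We obtain the bound
$$o(1)\,Na\,(2^{-2N}+\max\|h_i\|),$$
except with probability $1/N$.

In particular, taking $\psi_i(w,w')=\Gamma_{e_i}(w-w')$ and $h_i=1$ gives $\sum_{N\le i<2N}a_i\Gamma_{e_i}(w-W_i)\le CNa$ for all $w$. Now consider the martingale differences
$$a_i\psi_i(w,W_i)\xi_{i+1}1\{1+\|\Delta_i\|\le H\}.$$
They are bounded by $CaH\epsilon^{-d}$, and on the event just obtained their total conditional variance is at most $CNa^2H^2\epsilon^{-d}$. Freedman's inequality and the same union bound give
$$CNa\,\big(\log N/(N\epsilon^d)\big)^{1/2}(1+\max\|\Delta_i\|).$$

Finally, $Na_N\le2\sum_{N/2\le i<N}a_i$ and $\sup Na_N<\infty$. So the sum of $Na_N$ over the dyadic blocks that meet a $\tau$-window is at most $2\tau+C$. Adding the block estimates proves (3) and (4). ■

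Put $C_1=C_0\int_{R^d}\Gamma_1$.

COROLLARY 3.1: *Almost surely, for each $\tau$, uniformly in $w$ and in $\tau$-windows $I=[n,n')$ as $n\to\infty$,*
$$\sum_Ia_ig_{e_i}(w,W_i)\ge c_0(t_{n'}-t_n)-o(1),\qquad \sum_Ia_i\Gamma_{e_i}(w-W_i)\le C_1(t_{n'}-t_n)+o(1).\tag{5}$$
*Moreover, for every $\nu>0$,*
$$\limsup_n\,\sup_w\sum_{i<n}\exp(-\nu(t_n-t_i))\,a_i\Gamma_{e_i}(w-W_i)\le C_1/\nu.\tag{6}$$

PROOF: Taking $h_i=1$ in (3) gives (5). The sum in (6) equals
$$\int_0^\infty\nu\exp(-\nu r)\sum_{i<n:\ t_n-t_i\le r}a_i\Gamma_{e_i}(w-W_i)\,dr.$$
For fixed $r$, the inner sum is at most $C_1r+o(1)$. For all $n$ and $r$, it is at most $C(1+r)$, with a path-dependent $C$. Both bounds are uniform in $w$, so the reverse Fatou lemma applies. ■

## 4. AN ASSOCIATED ODE

This section is needed only for the rate. Fix $s>0$, an integer $m>s+2d$, and $\mu\in(s,m-3d/2)$. The Matérn function
$$G^{(m)}(w)=\frac1{(m-1)!}\int_0^\infty(4\pi r)^{-d/2}\exp\Big(-\frac{|w|^2}{4r}-r\Big)r^{m-1}\,dr$$
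is a radially decreasing probability density with Fourier transform $(1+|\cdot|^2)^{-m}$. Define
$$G_\epsilon=\epsilon^{-d}G^{(m)}(\cdot/\epsilon),\qquad\theta_\epsilon=G_\epsilon*1_D,\qquad g_\epsilon(w,w')=G_\epsilon(w-w')/\theta_\epsilon(w).\tag{7}$$

Extend the inward unit normals of $S$ and $U$ smoothly. This gives a bounded vector field $\mathbf n$ on $R^d$, with bounded derivatives, and an $h_0>0$ such that
$$w+h\mathbf n(w)+hz\in D\qquad(w\in D,\ |z|\le\tfrac12,\ 0\le h\le h_0).\tag{8}$$
Hence $\theta_0\le\theta_\epsilon\le1$ on $D$, for some $\theta_0>0$ and all $\epsilon\le1$. Take a smooth $\zeta:R\to[0,1]$ that vanishes below $\theta_0/2$ and equals one above $\theta_0$. Extend $1/\theta_\epsilon$ from $D$ to $R^d$ as $\zeta(\theta_\epsilon)/\theta_\epsilon$.

Since $m+1<2m-d$, differentiation under the integral shows that the derivatives of $G^{(m)}$ and $G^{(m+1)}$ up to order $m+1$ are $O(\exp(-|w|/2))$. Taking Fourier transforms shows that
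$$\epsilon\partial_\epsilon G_\epsilon=2m\,\epsilon^{-d}(G^{(m+1)}-G^{(m)})(\cdot/\epsilon).$$
Therefore, for $|\alpha|\le m+1$,
$$\epsilon^{|\alpha|}\big(|\partial_w^\alpha g_\epsilon(w,w')|+|\epsilon\partial_\epsilon\partial_w^\alpha g_\epsilon(w,w')|\big)\le C\epsilon^{-d}\exp\big(-|w-w'|/(2\epsilon)\big).\tag{9}$$
In particular, (A1) holds. In the norm $\|y\|_{m,\epsilon}=\sum_{|\alpha|\le m}\epsilon^{|\alpha|}\|\partial^\alpha y\|$, we have $\|K_\epsilon f\|_{m,\epsilon}\le C\|f\|$.

Let $\chi_\epsilon=-\zeta(\theta_\epsilon)\,\epsilon\partial_\epsilon\theta_\epsilon/\theta_\epsilon$. The functions $\epsilon^{|\alpha|}\partial^\alpha\chi_\epsilon$, $|\alpha|\le m$, are uniformly bounded on $R^d$. Also $\chi_\epsilon\le d$, because $\epsilon^dG_\epsilon$ increases with $\epsilon$.

On $H^m(R^d)$, use the inner product
$$\langle u,v\rangle_\epsilon=\sum_{j=0}^m\binom mj\epsilon^{2j}\int\nabla^ju\cdot\nabla^jv,$$
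with norm $|\cdot|_\epsilon$. It satisfies $\langle u,G_\epsilon*f\rangle_\epsilon=\int uf$. For $v\in H^m(D)$, let $\tilde v$ be the extension of least norm $|\cdot|_\epsilon$.

Since $D$ is Lipschitz, Stein's theorem [13, Chap. VI] gives a single linear extension operator $\mathcal E$ that is bounded from $H^j(D)$ to $H^j(R^d)$ for every $j\ge0$. Thus, uniformly in $\epsilon\le1$,
$$|\tilde v|_\epsilon\le|\mathcal Ev|_\epsilon\le C\sum_{j\le m}\epsilon^j\|\nabla^jv\|_{L^2(D)}\le C|\tilde v|_\epsilon.\tag{10}$$

The algorithm sees nothing outside $D$, so we need to control the part of $\tilde v$ that lies there. Write $\|\cdot\|_2$ for the norm of $L^2(R^d)$.

LEMMA 4.1: *For each $\eta>0$ there is a $C_\eta$, independent of $\epsilon\le1$, such that*
$$\|\tilde v\|_2\le\eta|\tilde v|_\epsilon+C_\eta\|v\|_{L^2(D)}.$$

PROOF: Normalize $\|\tilde v\|_2=1$. Let $\mathcal N\subset H^m(R^d)$ be the subspace of functions vanishing on $D$, so that $\tilde v\perp\mathcal N$. Let $f=G_\epsilon*\tilde v$, and let $f_0$ be its projection onto $\mathcal N$. Then $|f_0|_\epsilon\le|f|_\epsilon\le1$. For $u\in\mathcal N$ we have $\langle u,f_0\rangle_\epsilon=\int u\tilde v$, and hence
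$$|u-f_0|_\epsilon^2=|u|_\epsilon^2-|f_0|_\epsilon^2-2\int(u-f_0)\tilde v.\tag{11}$$

Let $h=\delta\epsilon$ with $\delta$ small. Let $f_h$ be the convolution of $f_0$ with a standard nonnegative mollifier of radius $h/2$, and put $u(w)=f_h(w+h\mathbf n(w))$. By (8), $u\in\mathcal N$. The chain rule and a change of variables give
$$|u|_\epsilon\le(1+Ch)|f_0|_\epsilon,\qquad\|u-f_0\|_2\le Ch\|\nabla f_0\|_2\le C\delta,$$
and $\epsilon^j\|\nabla^ju\|_2\le C_\delta$ for $j\le2m$. By (11), $|u-f_0|_\epsilon\le C\sqrt\delta$.

Both $\tilde v$ and $f-f_0$ are orthogonal to $\mathcal N$, and $\tilde v-\mathcal Ev\in\mathcal N$. Therefore
$$1=\langle\tilde v,f\rangle_\epsilon=\langle\mathcal Ev,f-f_0\rangle_\epsilon=\int\tilde v\,\mathcal Ev-\langle\mathcal Ev,u\rangle_\epsilon+\langle\mathcal Ev,u-f_0\rangle_\epsilon.$$
In the middle term, move all derivatives onto $u$. By (10), the right side is at most $C_\delta\|v\|_{L^2(D)}+C\sqrt\delta\,|\tilde v|_\epsilon$. Choose $\delta$ small. ■

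Let $e(t)\in(0,1]$ have a continuous, piecewise linear logarithm, with speed $\lambda(t)=-\dot e(t)/e(t)\ge0$. Let $b_t$ be functions on $D$, piecewise constant in $t$, with $c_0\le b_t\le C_0$. Let $\Phi(t,r)$ be the solution operator of
$$\dot y_t=-K_{e(t)}(b_ty_t).\tag{12}$$
This is a linear ODE with locally bounded coefficients in both $C(D)$ and $C^m(D)$.

LEMMA 4.2: *There is a $\lambda_*>0$, depending only on $D,m,\mu,c_0$, such that if $\lambda(\cdot)\le\lambda_*$, then*
$$\|\Phi(t,r)y\|\le C(1+t-r)^{d/2}\big(e(t)/e(r)\big)^\mu\,\|y\|_{m,e(r)},\qquad t\ge r.$$

PROOF: We first prove decay in a Hilbert norm and then localize.

Let $y_t$ solve (12). Put $\epsilon=e(t)$, $v=\theta_\epsilon y_t$, and $N(t)=|\tilde v|_\epsilon^2$. The time derivative of $v$ is the restriction to $D$ of
$$v'=-G_\epsilon*(1_Db_tv/\theta_\epsilon)+\lambda(t)\chi_\epsilon\tilde v.$$
Up to an $o(h)$ error in $H^m$, the function $\tilde v+hv'$ is an admissible extension at time $t+h$. So the upper right derivative of the continuous function $N$ satisfies
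$$\dot N\le-2c_0\|v\|_{L^2(D)}^2+2\lambda(t)\langle\tilde v,\chi_\epsilon\tilde v\rangle_\epsilon-2m\lambda(t)(N-N'),$$
where $N'$ is the sum of the terms of $N$ with $j<m$. The last term comes from differentiating the weight $\epsilon^{2m}$. The other weights contribute nonpositive terms.

By Leibniz's rule and the bounds on $\chi_\epsilon$,
$$\langle\tilde v,\chi_\epsilon\tilde v\rangle_\epsilon\le dN+C\sqrt{NN'}.$$
Plancherel's theorem gives $N'\le\eta N+C_\eta\|\tilde v\|_2^2$ for every $\eta>0$. Lemma 4.1 turns this into $N'\le2\eta N+C'_\eta\|v\|_{L^2(D)}^2$. Since $2\mu+d<2(m-d)$, a small $\eta$ yields
$$\dot N\le-(2\mu+d)\lambda(t)N+(C_2\lambda(t)-2c_0)\|v\|_{L^2(D)}^2.$$
With $\lambda_*=2c_0/C_2$, we conclude that
$$N(t)\le\big(e(t)/e(r)\big)^{2\mu+d}N(r).\tag{13}$$
Also $|v(w)|=|\langle\tilde v,G_\epsilon(\cdot-w)\rangle_\epsilon|\le C\epsilon^{-d/2}N^{1/2}$.

Now let $\|y\|_{m,e(r)}=1$, and fix $w_0\in D$ and $R\ge1$. With a smooth cutoff, write $y=y'+y''$, where $y'$ is supported within distance $2Re(r)$ of $w_0$ and $y''$ vanishes within distance $Re(r)$. For $y'$, (10) gives $N(r)\le C(Re(r))^d$. By (13),
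$$|\Phi(t,r)y'(w_0)|\le CR^{d/2}\big(e(t)/e(r)\big)^\mu.$$

For $y''$, use the weighted norm $\sup_w\exp(-|w-w_0|/(4e(r)))\,|f(w)|$. By (9), the operator in (12) is bounded in this norm by a constant $C_3$ at all times after $r$. Gronwall's inequality gives
$$|\Phi(t,r)y''(w_0)|\le\exp(C_3(t-r)-R/4).$$
Take $R=1+4(C_3+\mu\lambda_*)(t-r)$. The last bound is then at most $(e(t)/e(r))^\mu$, and the claim follows. ■

For the rest of the section, suppose that for some $\lambda>0$ and all $t\ge t_*$,
$$\lambda/2\le\lambda(t)\le2\lambda\le\lambda_*,\qquad2s\lambda<c_0(1-\beta).\tag{14}$$
Lemma 4.2 then gives
$$e(t)^{-s}\|\Phi(t,r)y\|\le J(t-r)\,e(r)^{-s}\|y\|_{m,e(r)},\tag{15}$$
where $J(x)=C(1+x)^{d/2}\exp(-(\mu-s)\lambda x/2)$ is bounded and integrable. For the Bellman term we need a sharper constant.

LEMMA 4.3: *Suppose $\{b_t\}$ is equicontinuous, and let $\mathcal H$ be an equicontinuous subset of the unit ball of $C(D)$. Uniformly over measurable $\mathcal H$-valued $f_r$, as $t\to\infty$,*
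$$e(t)^{-s}\Big\|\int_{t_*}^t\Phi(t,r)K_{e(r)}(b_rf_r)\,e(r)^s\,dr\Big\|\le\frac1{1-2s\lambda/c_0}+o(1).$$

PROOF: Fix $\tau$. By (15), the part with $r<t-\tau$ contributes at most $C\int_\tau^\infty J$.

For $0\le t-r\le\tau$, put $x_{t,r}=\exp(-\int_r^tb_{r'}\,dr')\,b_rf_r$. These functions, and their products with $b_t$, form a bounded equicontinuous family. On such a family, $K_\epsilon$ converges uniformly to the identity. Since $\partial_tx_{t,r}=-b_tx_{t,r}$, Gronwall's inequality gives
$$\|\Phi(t,r)K_{e(r)}(b_rf_r)-x_{t,r}\|=o(1).$$
At each point of $D$,
$$\int_{t-\tau}^t|x_{t,r}|\Big(\frac{e(r)}{e(t)}\Big)^sdr\le\int_{t-\tau}^tb_r\exp\Big(-\Big(1-\frac{2s\lambda}{c_0}\Big)\int_r^tb_{r'}\,dr'\Big)dr\le\frac1{1-2s\lambda/c_0}.$$
Let $t\to\infty$ and then $\tau\to\infty$. ■

## 5. CONVERGENCE OF THE ALGORITHM

We begin with an arbitrary kernel satisfying (A1). Measure oscillation at the current bandwidth by the seminorm
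$$\omega_n(f)=\sup_{w,w'}\frac{|f(w)-f(w')|}{1+|w-w'|/e_n}\le\min\{2\|f\|,\ e_n\operatorname{Lip}f\}.$$
For fixed $f\in C(D)$, uniform continuity gives $\omega_n(f)\to0$. Given $\tau$, let $n^-$ be the least index with $t_{n^-}\ge t_n-\tau$. Put
$$B_n(\tau)=\max_{n^-\le i\le n}\|\Delta_i\|,\qquad\bar B_n=1+\max_{i\le n}\|\Delta_i\|.$$

LEMMA 5.1: *If $\liminf\lambda_n>\lambda>0$, then a.s., for every $\tau>0$,*
$$\omega_n(\Delta_n)\le\frac{4LC_1}\lambda B_n(\tau)+\big(C\exp(-\lambda\tau/2)+o(1)\big)\bar B_n,$$
*with $C$ independent of $\tau$.*

PROOF: Choose $n_0$ so that $e_n/e_i\le\exp(-\lambda(t_n-t_i))$ for $n\ge i\ge n_0$. For numbers $x_i$ and $I\subset[n_0,n)$, (A1) gives
$$\omega_n\Big(\sum_Ia_ig_{e_i}(\cdot,W_i)x_i\Big)\le2L\max_I|x_i|\ \sup_w\sum_I\exp(-\lambda(t_n-t_i))\,a_i\Gamma_{e_i}(w-W_i).\tag{16}$$
Write $\Delta_n=\Delta_{n_0}+\sum_{n_0\le i<n}a_ig_{e_i}(\cdot,W_i)\delta_i$. The first term contributes $o(1)$.

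For $i<n^-$ we have $t_n-t_i>\tau$. So (16), together with (6) for $\nu=\lambda/2$, bounds the contribution of these indices by $C\exp(-\lambda\tau/2)\bar B_n$.

For $i\ge n^-$, split $\delta_i$ as in (2). By (16) and (6), the terms $F_i-\Delta_i$ contribute at most $(4LC_1/\lambda+o(1))B_n(\tau)$. By (4), the noise contributes $o(1)\bar B_n$. ■

THEOREM 5.1: *Assume (A1)–(A3) and*
$$\liminf_n\lambda_n>\frac{4L^2C_1^2}{c_0(1-\beta)}.\tag{17}$$
*Then $\|Q^n-Q^*\|\to0$ a.s.*

For example, take $a_n=1/(n\log n)$ and $e_n=n^{-\gamma}$ for large $n$, with $0<\gamma<1/d$. Then $\lambda_n\to\infty$. This schedule works in both examples after (A3), with no knowledge of the constants.

PROOF: Choose $\lambda$ strictly between the two sides of (17). Then
$$\vartheta=\beta+4L^2C_1^2/(c_0\lambda)<1.$$
Fix $\tau$ and $w$, and put $\kappa_i=a_ig_{e_i}(w,W_i)$. For large $i$ this lies in $[0,1]$. With $\pi_i=\prod_{i<j<n}(1-\kappa_j)$, equations (1) and (2) give
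$$\Delta_n(w)=\pi_{n^--1}\Delta_{n^-}(w)+\sum_{n^-\le i<n}\pi_i\kappa_i\big[F_i(W_i)+(\Delta_i(w)-\Delta_i(W_i))+\xi_{i+1}\big].$$

By (5), $\pi_i\le\exp(-c_0(t_n-t_i)+o(1))$, uniformly in $w$ and in $n^--1\le i<n$. So the first term is at most $(\exp(-c_0\tau)+o(1))\bar B_n$. Since $\sum\pi_i\kappa_i\le1$, the terms $F_i$ contribute at most $\beta B_n(\tau)$. Since $\pi_i\in[0,1]$ is monotone in $i$, summation by parts and (4) bound the noise by $o(1)\bar B_n$. Finally, (A1) and (6) give
$$\sum\pi_i\kappa_i|\Delta_i(w)-\Delta_i(W_i)|\le L\sum\pi_ia_i\Gamma_{e_i}(w-W_i)\,\omega_i(\Delta_i)\le\Big(\frac{LC_1}{c_0}+o(1)\Big)\max_{n^-\le i<n}\omega_i(\Delta_i).$$

Combining these bounds with Lemma 5.1 yields
$$\|\Delta_n\|\le\vartheta B_n(2\tau)+(\eta(\tau)+o(1))\bar B_n,\tag{18}$$
where $\eta(\tau)=\exp(-c_0\tau)+C\exp(-\lambda\tau/2)$.

First choose $\tau$ with $\vartheta+\eta(\tau)<1$. Then $\|\Delta_n\|\le\vartheta'\bar B_n$ for some $\vartheta'<1$ and all large $n$. This forces $\bar B_\infty=\sup\bar B_n<\infty$. Taking upper limits in (18) now gives, for every $\tau$,
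$$(1-\vartheta)\limsup_n\|\Delta_n\|\le\eta(\tau)\bar B_\infty.$$
Let $\tau\to\infty$. ■

We turn to the rate. Put $j=\lceil s\rceil-1$. Let $C^s(D)$ consist of the restrictions of functions on $R^d$ whose derivatives up to order $j$ are bounded, those of order $j$ being Hölder with exponent $s-j$.

Use the kernel (7), assume $\ell_n=O(\log n)$, and take
$$a_n=\frac A{n+3},\qquad e_n=\Big(\frac{\log(n+3)}{n+3}\Big)^{1/(2s+d)}.\tag{19}$$
Then $\sigma_n\le Ce_n^s$ and $\lambda_n\to\lambda=1/(A(2s+d))$. Let $\log e(t)$ interpolate $\log e_n$ linearly between the times $t_n$. There is an $A_0$ such that (14) holds whenever $A\ge A_0$ and $t_*=t_{n_0}$ with $n_0$ large.

For $t\in[t_i,t_{i+1})$, set $\bar\Delta_t=\Delta_i$, $\bar F_t=F_i$, and $b_t=\varphi_i$. Define
$$M(t)=\sup_{0\le r\le t}\frac{\|\bar\Delta_r\|}{e(r)^s},\qquad R_t=\bar\Delta_t-\Delta_{n_0}-\int_{t_*}^tK_{e(r)}\big(b_r(\bar F_r-\bar\Delta_r)\big)\,dr,$$
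with $R_t=0$ for $t\le t_*$. Note that $R_t\in C^m(D)$.

LEMMA 5.2: *With probability at least $1-C/n_0$, for all $t\ge t_*$,*
$$\sup_{t-1\le r\le t}\|R_t-R_r\|_{m,e(t)}\le\big(C+o(1)M(t)\big)e(t)^s,$$
*where $C$ and the factor $o(1)$, as $t\to\infty$, are deterministic.*

PROOF: We may assume $r\ge t_*$. Let $r\in[t_n,t_{n+1})$ and $t\in[t_{n'},t_{n'+1})$. Then $n'\le Cn$. For $n/2\le i\le n'$, the bandwidth $e_i$ is comparable to $e(t)$, so $\|\Delta_i\|\le CB$ with $B=e(t)^sM(t)$. Put $Y_i=F_i-\Delta_i=TQ^i-Q^i$.

By (9), freezing the bandwidth on each $[t_i,t_{i+1})$ and adjusting the two end intervals changes the integral in $R_t-R_r$ by $O(B/n)$ in the norm $\|\cdot\|_{m,e(t)}$. What remains is
$$\sum_{n\le i<n'}a_ig_{e_i}(\cdot,W_i)\xi_{i+1}+\sum_{n\le i<n'}a_i\big(g_{e_i}(\cdot,W_i)Y_i(W_i)-K_{e_i}(\varphi_iY_i)\big).$$

Apply Lemma 3.1 with $\psi_i=e_i^{|\alpha|}\partial_w^\alpha g_{e_i}$ for $|\alpha|\le m$, as (9) permits. The monotone factors $(e(t)/e_i)^{|\alpha|}\le1$ are removed by summation by parts. By (4), the first sum has norm at most $Ce(t)^s(1+B)$.

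In the second sum, replace $Y_i$ by $h_i=Y_{i-\ell_i}$. We have
$$\|Y_i-h_i\|\le2\|Q^i-Q^{i-\ell_i}\|\le C\ell_ia_ie_i^{-d}(1+B)\le Ce(t)^{2s}(1+B).$$
By (5) and (9), the replacement changes the sum by at most $Ce(t)^{2s}(1+B)$. By (3), the new sum is $o(1)(2^{-n}+B)$. The total is $Ce(t)^s+o(1)B$. ■

THEOREM 5.2: *Let $s>0$ and $Q^*,Q^0\in C^s(D)$, and let $p$ be continuous in total variation. Use the kernel (7) and the schedule (19). Assume (A3) with $\ell_n=O(\log n)$ and with a common deterministic modulus of continuity for the $\varphi_n$. There is an $A_0=A_0(D,s,m,c_0,\beta)$ such that, for $A\ge A_0$,*
$$\sup_{n\ge2}\Big(\frac n{\log n}\Big)^{s/(2s+d)}\|Q^n-Q^*\|<\infty\quad\text{a.s.}$$
*For fixed $D$, $\beta$ and a fixed algorithm, this supremum is uniformly tight over any class of models and controls that share the constants and sequences in (A3), the moduli of continuity of $p$ and $\varphi_n$, and a bound on $\|Q^*\|_{C^s}$.*

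PROOF: Work on the event of Lemma 5.2. The function $\Delta_{n_0}$ has a $C^s$ extension $y$ to $R^d$. Take $\varrho\in C_c^\infty(R^d)$ with integral one and vanishing moments of orders $1,\dots,m$, and put $y^\epsilon=\epsilon^{-d}\varrho(\cdot/\epsilon)*y$.

The function $\epsilon\partial_\epsilon y^\epsilon$ is the corresponding convolution with $-\operatorname{div}(w\varrho(w))$. This kernel and its derivatives annihilate polynomials of degree at most $m$. Taylor's formula therefore gives
$$\|y-y^\epsilon\|+\|\epsilon\partial_\epsilon y^\epsilon\|_{m,\epsilon}\le C\epsilon^s.\tag{20}$$

Remove the rough part of the error by setting
$$P_t=y-y^{e(t)}+R_t-\int_{t-1}^tR_r\,dr,\qquad z_t=\bar\Delta_t-P_t.$$
By the definition of $R_t$, the path $z$ is absolutely continuous, $z_{t_*}=y^{e(t_*)}\in C^m(D)$, and
$$\dot z_t=-K_{e(t)}(b_tz_t)+K_{e(t)}(b_t\bar F_t)+x_t,$$
where
$$x_t=-K_{e(t)}(b_tP_t)+\frac d{dt}y^{e(t)}+R_t-R_{t-1}.$$
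By (20) and Lemma 5.2,
$$\|P_t\|+\|x_t\|_{m,e(t)}\le\big(C+o(1)M(t)\big)e(t)^s.$$
Variation of constants gives
$$z_t=\Phi(t,t_*)z_{t_*}+\int_{t_*}^t\Phi(t,r)x_r\,dr+\int_{t_*}^t\Phi(t,r)K_{e(r)}(b_r\bar F_r)\,dr.$$
Since $J$ is bounded and integrable and $M$ is nondecreasing, (15) bounds the first two terms by $(C+o(1)M(t))e(t)^s$.

For the last term, we may assume $M(t)>0$. For $r\le t$, the functions $f_r=\bar F_r/(\beta M(t)e(r)^s)$ satisfy
$$\|f_r\|\le1,\qquad|f_r(w)-f_r(w')|\le\int_S|p(w,dy)-p(w',dy)|.$$
They lie in a fixed equicontinuous set, so Lemma 4.3 applies. Altogether,
$$\frac{\|\bar\Delta_t\|}{e(t)^s}\le C+\Big(\frac\beta{1-2s\lambda/c_0}+o(1)\Big)M(t).$$
By (14), the fraction in parentheses is less than one. The deterministic growth bound of Section 3 controls $M$ on finite intervals. Hence $M$ is bounded.

The bound obtained is deterministic and depends only on $n_0$ and the quantities listed in the theorem, since $\|k\|\le2\|Q^*\|$. It holds with probability at least $1-C/n_0$. Letting $n_0\to\infty$ proves both claims. ■

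The lower bound adapts the standard construction for regression [14,17].

PROPOSITION 5.1: *There are a class of models as in Theorem 5.2, with independent uniform actions, and a $c>0$ with the following property. For all large $n$, every estimator $\hat Q$ based on $W_0,\dots,W_n$ satisfies*
$$P\big(\|\hat Q-Q^*\|\ge c(\log n/n)^{s/(2s+d)}\big)\ge\tfrac12$$
*for some model in the class.*

PROOF: Write $\langle\cdot\rangle$ for the average over $S$. Take a smooth nonzero $\psi$ on $S$ with $|\psi|\le1$ and $\langle\psi\rangle=0$. Let $X_0$ be uniform, and set
$$k(x,u)=\psi(x),\qquad p_f(w,dy)=(1+f(w)\psi(y))\,dy/|S|.$$
Here $f$ ranges over a ball of $C^s(D)$ small enough that $\|f\|\le1/2$. With $V_f=\min_uQ_f^*(\cdot,u)$,
$$Q_f^*=\psi+\beta\langle V_f\rangle+\beta\langle\psi V_f\rangle f.$$
Since $|V_f|\le1/(1-\beta)$, this class meets the hypotheses of Theorem 5.2 uniformly, with $\ell_n=1$ and $\rho_n=0$. The formula also gives $\langle\psi V_f\rangle=\langle\psi^2\rangle+O(\|f\|)$.

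Take $N\asymp e_n^{-d}$ disjointly supported smooth bumps of width $e_n$ and height $\delta e_n^s$. For small $\delta$ they lie in the ball. For large $n$, their Q-functions are pairwise at least $c'\delta e_n^s$ apart.

For each bump $f$, the Kullback–Leibler divergence of the trajectory law from the law for $f=0$ is at most $Cn\int f^2\le C\delta^2\log n$. By Fano's inequality, any rule for identifying the bump errs, for some bump, with probability at least
$$1-(C\delta^2\log n+\log2)/\log N.$$
This exceeds $1/2$ for small $\delta$ and large $n$. Apply this to the rule that picks the Q-function nearest to $\hat Q$. ■

## 6. UNBOUNDEDNESS OF ITERATES ON THE SLOW TIMESCALE

In [5], the bandwidth follows $e_{n+1}=e_n+b(n)h(e_n)$, where $b(n)=o(a_n)$ and $h$ is Lipschitz with a globally attracting zero at the origin. Positive bandwidths of this form are decreasing and have $\lambda_n\to0$. The further slowness condition there is $\sum a_n^2f(e_n)^2<\infty$, where $f(\epsilon)$ bounds finitely many derivatives of $g_\epsilon$. For the kernel below, it implies $\sum a_n^2e_n^{-4}<\infty$.

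Let $S=U=[0,1]$, and let all states and actions be independent and uniform. Use the reflected Gaussian kernel $g_\epsilon(w,w')=H_\epsilon(x,x')H_\epsilon(u,u')$, where
$$H_\epsilon(x,x')=1+2\sum_{j\ge1}\exp(-\pi^2j^2\epsilon^2/2)\cos(\pi jx)\cos(\pi jx').$$
It is smooth, positive, normalized, and satisfies (A1). The model and the control satisfy the ergodicity and fairness hypotheses of [5].

In this section we replace (A2) and (A3) by the following: $a_n,e_n\in(0,1]$, $e_n\downarrow0$, and
$$\sum a_n=\infty,\qquad\sum a_n^2e_n^{-4}<\infty,\qquad\lambda_n\to0.\tag{21}$$
Put
$$\gamma_i(r)=\exp(-\pi^2r^2e_i^2/2),\qquad m_n(j)=1-\prod_{i<n}(1-a_i\gamma_i(j)).$$
For $k\in C[0,1]$, let $\hat k(j)=\int_0^1k(x)\cos(\pi jx)\,dx$ and $L_n(k)=\sum_{j\ge1}m_n(j)\hat k(j)$.

LEMMA 6.1: *The norms of the functionals $L_n$ on $C[0,1]$ tend to infinity.*

PROOF: Let $\Lambda_n(r)=\sum_{i<n}a_i\gamma_i(r)$. Then
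$$1-\exp(-\Lambda_n(j))\le m_n(j)\le\min(1,\Lambda_n(j)).$$
For large $n$, define $r_n>0$ by $\Lambda_n(r_n)=1$.

Fix $\tau>1$. Since $\lambda_n\to0$, for large $n$ every $i<n$ with $t_i\ge t_n-\tau$ has $e_i\le2e_n$. Hence $1\ge(\tau-1)\exp(-2\pi^2r_n^2e_n^2)$. As $\tau$ is arbitrary, $r_ne_n\to\infty$.

Since $e_i\ge e_n$, the number $\exp(\pi^2(1-x^2)r_n^2e_n^2/2)$ is a lower bound for $\Lambda_n(xr_n)$ when $0\le x<1$, and an upper bound when $x>1$. So for each $\delta>0$, $m_n(j)\to1$ uniformly in $j\le(1-\delta)r_n$, and $m_n(j)\to0$ uniformly in $j\ge(1+\delta)r_n$.

Let $N=\lfloor r_n\rfloor$ and $0<\delta<1/2$. Consider
$$k_n(x)=\sum_{\delta N\le l\le N/2}\frac{\cos\pi(N-l)x-\cos\pi(N+l)x}l=2\sin(\pi Nx)\sum_{\delta N\le l\le N/2}\frac{\sin\pi lx}l.$$
The partial sums of $\sum l^{-1}\sin lx$ are uniformly bounded [22], so $k_n$ is bounded by an absolute constant. But $L_n(k_n)\to\frac12\log(1/(2\delta))$. Let $\delta\to0$. ■

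THEOREM 6.1: *Fix any schedule satisfying (21), and let $Q^0=0$. For a dense $G_\delta$ set of $k\in C[0,1]$, the recursion (1) with cost $k(x,u)=k(x)$ satisfies $\sup_n\|Q^n\|=\infty$ a.s., for every $\beta\in(0,1)$.*

PROOF: By Lemma 6.1 and the Banach–Steinhaus theorem, $\sup_n|L_n(k)|=\infty$ on a dense $G_\delta$ set. Fix such a $k$.

Let $q_n(j)=\iint Q^n(x,u)\cos(\pi jx)\,dx\,du$. Evaluating the absolutely convergent cosine series of $\int Q^n(x,u)\,du$ at $x=0$ gives
$$\Big|\sum_{j\ge1}q_n(j)\Big|\le\|Q^n\|.\tag{22}$$
By (1), $q_{i+1}(j)=q_i(j)+a_i\gamma_i(j)\cos(\pi jX_i)\delta_i$.

Let $\delta_i'$ be $\delta_i$ with $Q^{i-1}$ in place of $Q^i$, where $Q^{-1}=0$ and $\mathcal F_{-1}$ is trivial. The variables $W_i$ and $X_{i+1}$ are independent of each other and of $\mathcal F_{i-1}$. For $j\ge1$ we have $E\cos(\pi jX_i)=0$, so the term containing the minimum has zero conditional mean. Thus
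$$\eta_i(j)=\cos(\pi jX_i)\delta_i'-\hat k(j)+q_{i-1}(j)$$
is $\mathcal F_{i+1}$-measurable and has mean zero given $\mathcal F_{i-1}$. We can write
$$\cos(\pi jX_i)\delta_i=\hat k(j)-q_i(j)+\eta_i(j)+\eta_i'(j),\qquad|\eta_i'(j)|\le3\|Q^i-Q^{i-1}\|.$$
Solving the linear recursion for $q_n(j)$ and summing over $j$ gives
$$\sum_{j\ge1}q_n(j)=L_n(k)+\sum_{i<n}\sum_{j\ge1}c_{i,n}(j)\big(\eta_i(j)+\eta_i'(j)\big).\tag{23}$$
The coefficients are deterministic, with $0\le c_{i,n}(j)\le a_i\gamma_i(j)$. Hence $\sum_jc_{i,n}(j)\le a_i/e_i$.

Let $\Omega_R=\{\sup_n\|Q^n\|\le R\}$. On this event, $\|Q^i-Q^{i-1}\|\le C_Ra_{i-1}e_{i-1}^{-2}$. By (21) and the Cauchy–Schwarz inequality, the terms $\eta_i'$ contribute at most $C_R$ to (23). On the same event, the contribution of the terms $\eta_i$ equals
$$\Xi_n=\sum_{i<n}1\{\|Q^{i-1}\|\le R\}\sum_{j\ge1}c_{i,n}(j)\eta_i(j).$$
Summands whose indices differ by at least two are orthogonal. Therefore $E\,\Xi_n^2\le C_R\sum a_i^2e_i^{-2}\le C_R'$.

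By (22) and (23), $|\Xi_n|\ge|L_n(k)|-R-C_R$ on $\Omega_R$. Apply Chebyshev's inequality along a subsequence with $|L_n(k)|\to\infty$. This gives $P(\Omega_R)=0$ for every $R$. ■

The cost here depends on the schedule. Since the slowness condition of [5] depends only on the kernel, this contradicts the boundedness assertion [5, Lemma 6.3], and with it the unconditional convergence claimed there. The difficulty is that $K_\epsilon f\to f$ is not uniform over bounded subsets of $C(D)$. It is uniform over equicontinuous ones, but the iterates are not known in advance to be equicontinuous. By Theorem 5.1, the same model and kernel give convergence for every continuous cost under the fast schedule displayed there.

## 7. CONCLUDING REMARKS

The recursion (1) needs no projection, averaging or target network to converge, or to attain the optimal rate. Its behavior depends on the speed of the bandwidth. Several questions remain.

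1. Theorems 5.1 and 5.2 cover large speeds and small positive speeds, under different hypotheses. We do not know the least speed that suffices for a given weakly continuous model.
2. The schedule (19) uses $s$ and a lower bound on the sampling density. We have not addressed adaptation to these, or the dependence of the constants on $1-\beta$, which [21] makes explicit in the Lipschitz case.
3. Assumption (A3), like the fairness condition of [5], bounds the sampling density from above as well as from below. With continuous actions, this excludes controls that put an atom on the greedy action. It would be useful to remove the upper bound.
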